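\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{A potential that characterizes the convergence curves of conjugate gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\renewcommand\b{{\bf b}}
\newcommand\e{{\bf e}}
\newcommand\g{{\bf g}}
\newcommand\p{{\bf p}}
\renewcommand\r{{\bf r}}
\newcommand\s{{\bf s}}
\renewcommand\u{{\bf u}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\R{\mathbb{R}}
\newcommand\eps{\epsilon}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
When linear conjugate gradient (CG) minimizes a strongly convex quadratic
$f$, the errors $f(\x_k)-f(\x^*)$ decrease erratically. If the Hessian is
unrestricted, then every strictly decreasing sequence ending in zero
occurs. If its condition number is at most $\kappa$, then the errors obey
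the Chebyshev bound, but many sequences obeying that bound never occur.

We determine exactly which sequences do occur. The answer is given by a
scalar potential computed from $\kappa$ and the function values alone. This
potential is the best error bound obtainable from those data, and it
contracts by the full Chebyshev factor on every step. For an arbitrary
decreasing sequence, the number of times that the potential falls through
zero equals the least number of outlying eigenvalues needed to produce the
sequence.

We also show that the Euclidean errors of CG obey the same law up to an
unavoidable factor $\log\kappa$. Finally, on any smooth strongly convex
function, the geometric descent method has exactly the objective errors and
gradient norms of linear CG on a quadratic whose condition number is at most
12 times larger.
\end{abstract}

\section{Convergence curves}
\label{sec:intro}

The conjugate gradient method of Hestenes and Stiefel \cite{HS} minimizes
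$f(\x)=\x^TA\x/2-\b^T\x$ for a symmetric positive definite $A$. In exact
arithmetic, which we assume throughout, it reaches the minimizer $\x^*$
after some finite number $n\ge1$ of steps. Write
$$F_k=2(f(\x_k)-f(\x^*)),\qquad \delta_k=F_k-F_{k+1}.$$
The decrements $\delta_k$ are positive and are available during the
computation. We call any sequence $F_0>F_1>\cdots>F_n=0$ a {\em curve}. A
problem $(A,\b,\x_0)$, of any dimension, {\em produces} the curve if these
are its CG errors.

Fix $0<\ell<L$ and let
$$\kappa=\frac L\ell,\qquad
q=e^{-\omega}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\gamma=\sinh^2\omega=\frac{4\kappa}{(\kappa-1)^2}.$$
If $\cond(A)\le\kappa$, then the classical comparison with Chebyshev
polynomials \cite{Daniel}, started at any iterate, gives
\begin{equation}
F_{k+m}\le F_k/\cosh^2(m\omega)\le 4q^{2m}F_k.
\label{eq:cheb}
\end{equation}
See \cite{CLS} for a recent account of what this bound does and does not
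explain.

Karimi and Vavasis \cite{KV16} point out that neither $F_k$ nor
$\Vert\x_k-\x^*\Vert$ falls at an accelerated rate on every step. They
construct a potential $\Psi_k$, shared with accelerated gradient, that
contracts by the factor $1/(1+\kappa^{-1/2})$. In \cite{KV17} they obtain a
computable potential with factor $1-\kappa^{-1/2}$, which also covers the
geometric descent method of Bubeck, Lee and Singh \cite{BLS}. For methods
designed for all smooth strongly convex functions, the optimal factor is
$(1-\kappa^{-1/2})^2$ \cite{TD}. For comparison,
$q^2\approx1-4\kappa^{-1/2}$.

These results raise the question of how erratic CG can be: {\em which curves
are produced by problems with $\cond(A)\le\kappa$?} The bounds
\eqref{eq:cheb} do not settle it. We exhibit below a curve that satisfies
all of them and yet requires a condition number of order at least
$\kappa^{3/2}$.

Without a restriction on $A$ the answer is known. Hestenes and Stiefel
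\cite[\S18]{HS} showed that the coefficients of CG can be arbitrary positive
numbers, and Meurant \cite{Meurant} constructed problems with prescribed
errors and residual norms. For GMRES, even prescribing the spectrum does not
restrict the curve \cite{GPS}. Greenbaum and Strako\v{s} \cite{GS} and
Knizhnerman \cite{Kn} construct positive definite matrices that mimic a
given GMRES run, and \cite{Kn} estimates their condition numbers. We are not
aware of an earlier characterization of the CG curves for a given $\kappa$,
with or without outlying eigenvalues.

Our answer uses the following potential, with values in $\R\cup\{\infty\}$:
\begin{equation}
\Phi_0=\infty,\qquad
\Phi_{k+1}=
\begin{cases}
\Phi_k-\delta_k & \mbox{if } 0<\Phi_k\le\delta_k,\\[1ex]
\dfrac{\delta_k(\Phi_k-\delta_k)}{\delta_k+\gamma\Phi_k} & \mbox{otherwise.}
\end{cases}
\label{eq:pot}
\end{equation}
The fraction equals $\delta_k/\gamma$ when $\Phi_k=\infty$, and it equals
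$\infty$ when its denominator vanishes. We call step $k\in\{0,\ldots,n-1\}$
a {\em crossing} if the first case applies.

\begin{theorem}
\label{thm:main}
A curve is produced by a problem with $\cond(A)\le\kappa$ if and only if
\begin{equation}
\Phi_k\ge\delta_k\qquad\mbox{for } k=1,\ldots,n-1.
\label{eq:test}
\end{equation}
In this case, for the same values of $k$,
\begin{equation}
F_k\le\Phi_k,\qquad \Phi_{k+1}\le q^2\,\Phi_k,
\label{eq:bounds}
\end{equation}
and $\Phi_k$ is the maximum of $F_k$ over all problems with
$\cond(A)\le\kappa$ whose first decrements are
$\delta_0,\ldots,\delta_{k-1}$.
\end{theorem}

Delays in CG are commonly attributed to a few outlying eigenvalues
\cite{VV,CLS}. Our main theorem says exactly how many a given curve
requires.

\begin{theorem}
\label{thm:out}
Let a curve have $N$ crossings. Every problem that produces it has at least
$N$ eigenvalues outside $(\ell,L)$. Some problem that produces it has exactly
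$N$ eigenvalues in $(0,\ell]$ and all its other eigenvalues in $(\ell,L)$.
\end{theorem}

Both proofs reduce the question to the diagonal scaling of a tridiagonal
matrix. For Theorem~\ref{thm:main}, the best scaling makes the diagonal
constant. That step is a case of the theorem of Forsythe and Straus
\cite{FS}, and we borrow their device of alternating signs. For
Theorem~\ref{thm:out} we use a different scaling and a different pattern of
signs, both selected by the potential.

Section~\ref{sec:cg} describes all problems that produce a given curve, and
Section~\ref{sec:piv} relates them to the potential. The two theorems are
proved in Sections~\ref{sec:main} and~\ref{sec:out}.
Section~\ref{sec:expl} gives criteria in closed form.
Sections~\ref{sec:euc} and~\ref{sec:gd} treat the Euclidean error and
nonquadratic functions, and Section~\ref{sec:disc} discusses what remains
open.

\section{Conjugate gradient method}
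\label{sec:cg}

Let $\r_k=\b-A\x_k$ and $R_k=\Vert\r_k\Vert^2$. Starting from $\p_1=\r_0$,
the method computes
$$\x_{k+1}=\x_k+\alpha_{k+1}\p_{k+1},\quad
\alpha_{k+1}=\frac{R_k}{\p_{k+1}^TA\p_{k+1}},\quad
\p_{k+2}=\r_{k+1}+\frac{R_{k+1}}{R_k}\p_{k+1}.$$
Put $\s_{k+1}=\x_{k+1}-\x_k$. We use three facts from \cite{HS}: the
residuals are mutually orthogonal, the steps are mutually $A$-conjugate, and
$\delta_k=\s_{k+1}^TA\s_{k+1}=\alpha_{k+1}R_k$. The rest of this section is
also known in substance \cite{HS,Meurant}. The recurrences give
\begin{equation}
\frac{\s_{k+1}}{\delta_k}=\frac{\p_{k+1}}{R_k}=\sum_{j\le k}\frac{\r_j}{R_j},
\qquad A\s_{k+1}=\r_k-\r_{k+1}.
\label{eq:sr}
\end{equation}

Index vectors and matrices by $0,\ldots,n-1$, with unit vectors $\e_k$. Let
$D=\diag(1/R_k)$, and let $M$ be the symmetric tridiagonal matrix with
$$M_{kk}=\frac1{\delta_k}+\frac1{\delta_{k-1}},\qquad
M_{k,k+1}=-\frac1{\delta_k},$$
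where $1/\delta_{-1}$ means $0$. It is positive definite because
\begin{equation}
\y^TM\y=\sum_{k=0}^{n-1}\frac{(y_k-y_{k+1})^2}{\delta_k}\qquad(y_n=0).
\label{eq:form}
\end{equation}
By \eqref{eq:sr} and conjugacy, $M$ is the Gram matrix of the vectors
$\r_k/R_k$ in the $A$-inner product. Their span is invariant under $A$,
since $\r_n={\bf 0}$. In the basis of normalized residuals, $A$ acts on this
span as
$$T=D^{-1/2}MD^{-1/2}.$$
Hence the eigenvalues of $T$ are among those of $A$.

Conversely, take any curve and any positive $R_0,\ldots,R_{n-1}$, and run CG
with $A=T$, $\b=D^{-1/2}\e_0$ and $\x_0={\bf 0}$. We have
$M(\e_0+\cdots+\e_k)=(\e_k-\e_{k+1})/\delta_k$, where $\e_n={\bf 0}$.
Induction then gives
$$\r_k=D^{-1/2}\e_k,\quad
\p_{k+1}=R_kD^{1/2}(\e_0+\cdots+\e_k),\quad
\alpha_{k+1}=\delta_k/R_k.$$
This problem produces the given curve and residual norms. Thus {\em the
curve fixes $M$ and leaves the positive diagonal matrix $D$ free.}

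We record two formulas for later use. Let $E_k=\Vert\x_k-\x^*\Vert^2$ and
$S_k=\sum_{j\le k}1/R_j$, with $S_{-1}=0$. Summing the steps in
\eqref{eq:sr} yields $\x^*-\x_k=\sum_jF_{\max(j,k)}\r_j/R_j$, so
\begin{equation}
E_k=\sum_{j=0}^{n-1}\frac{F_{\max(j,k)}^2}{R_j},\qquad
E_k-E_{k+1}=(F_k^2-F_{k+1}^2)S_k.
\label{eq:E}
\end{equation}
Also, for $\u=\sum_kc_k\s_{k+1}$ and $c_{-1}=0$,
\begin{equation}
\frac{\Vert A\u\Vert^2}{\u^TA\u}
=\frac{\sum_kR_k(c_k-c_{k-1})^2}{\sum_k\delta_kc_k^2}.
\label{eq:rq}
\end{equation}
The extreme values of this quotient are the extreme eigenvalues of $T$.

\section{The potential as a sequence of pivots}
\label{sec:piv}

Let $\mu=L/(L-\ell)$ and $\nu=\ell/(L-\ell)$, so that
$$\mu-\nu=1,\qquad \mu+\nu=\sqrt{1+\gamma},\qquad \mu\ell=\nu L.$$
Define
$$X=\mu(M-\ell D),\qquad Y=\nu(LD-M),$$
and note that $X+Y=M$. Write $\iota(\cdot)$ for the number of nonpositive
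eigenvalues of a symmetric matrix. By Sylvester's law of inertia, $T$ has
$\iota(X)$ eigenvalues in $(0,\ell]$ and $\iota(Y)$ eigenvalues in
$[L,\infty)$.

If $J$ is a diagonal matrix with entries $J_k=\pm1$, then the free matrix
$D$ cancels from
\begin{equation}
Q_J=X+JYJ=\mu M-\nu JMJ.
\label{eq:Q}
\end{equation}
The matrix $Q_J$ is tridiagonal and has the same diagonal as $M$. Its
$(k,k+1)$ entry is $-\sigma_k/\delta_k$, where
$$\sigma_k=\mu-\nu J_kJ_{k+1}\in\{1,\sqrt{1+\gamma}\}.$$
Every sequence of these two values arises from some $J$.

The {\em pivots} of a symmetric tridiagonal matrix $Q$ are $t_0=Q_{00}$ and
$t_{k+1}=Q_{k+1,k+1}-Q_{k,k+1}^2/t_k$. If all of them are nonzero, their
signs give the inertia of $Q$. If all $Q_{k,k+1}$ are nonzero, then
$Q\succeq0$ exactly when $t_0,\ldots,t_{n-2}>0$ and $t_{n-1}\ge0$.

Suppose that the $k$th pivot of $Q_J$ is
\begin{equation}
t_k=\frac1{\delta_k}-\frac1{\Phi_k},
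\label{eq:piv}
\end{equation}
as it is for $k=0$, and that $t_k$ is finite and nonzero. Then
\begin{equation}
t_{k+1}=\frac1{\delta_{k+1}}+\frac1{\delta_k}-\frac{\sigma_k^2}{\delta_k^2t_k}
=\frac1{\delta_{k+1}}
-\frac{\delta_k+(\sigma_k^2-1)\Phi_k}{\delta_k(\Phi_k-\delta_k)}.
\label{eq:pivstep}
\end{equation}
Comparing with \eqref{eq:pot}, we see that \eqref{eq:piv} carries over to
$k+1$ provided that
\begin{equation}
\sigma_k=1\ \mbox{ if step $k$ is a crossing},\qquad
\sigma_k=\sqrt{1+\gamma}\ \mbox{ otherwise.}
\label{eq:rule}
\end{equation}

\section{Analysis for a given condition number}
\label{sec:main}

We now prove Theorem~\ref{thm:main}. Take $J_k=(-1)^k$, so that every
$\sigma_k$ equals $\sqrt{1+\gamma}$.

Suppose the curve is produced by a problem with $\cond(A)\le\kappa$. After
multiplying $D$ by a positive scalar, we may assume that the spectrum of $T$
lies in $[\ell,L]$. Then $X,Y\succeq0$, and $Q_J\succeq0$ by \eqref{eq:Q}.

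Conversely, suppose $Q_J\succeq0$, and choose $D=2\diag(M)/(L+\ell)$. Then
$JMJ=2\diag(M)-M=(L+\ell)D-M$, and therefore
$$Q_J=(\mu+\nu)(M-\ell D),\qquad JQ_JJ=(\mu+\nu)(LD-M).$$
Both matrices are positive semidefinite, so the spectrum of $T$ lies in
$[\ell,L]$.

It remains to identify $Q_J\succeq0$ with \eqref{eq:test}. We have $t_0>0$
and $0<\Phi_1<\infty$, and \eqref{eq:piv} holds for $k=1$. Whenever
\eqref{eq:piv} holds and $0<\Phi_k<\infty$, the pivot $t_k$ has the sign of
$\Phi_k-\delta_k$. If that sign is positive, then step $k$ is not a
crossing, $0<\Phi_{k+1}<\infty$, and \eqref{eq:piv} holds for $k+1$. By
induction, $Q_J\succeq0$ if and only if \eqref{eq:test} holds with strict
inequality for $k\le n-2$. Strictness is automatic, because
$\Phi_k=\delta_k$ forces $\Phi_{k+1}=0<\delta_{k+1}$. This proves the
characterization.

Assume now \eqref{eq:test}. The two cases of \eqref{eq:pot} agree when
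$\Phi_k=\delta_k$. So for $1\le k\le n-1$ we have $\Phi_{k+1}\ge0$ and
\begin{equation}
\Phi_k-\Phi_{k+1}=\delta_k+\frac{\gamma\,\Phi_k\Phi_{k+1}}{\delta_k}.
\label{eq:diss}
\end{equation}
Dropping the last term and summing from $k$ to $n-1$ gives $\Phi_k\ge F_k$.
The curve with decrements $\delta_0,\ldots,\delta_{k-1},\Phi_k$ satisfies
\eqref{eq:test}, so this bound is attained.

Identity \eqref{eq:diss} plays the role of the identity
$\ell(\Psi_k-\Psi_{k+1})=\delta_k+\ell F_k^2/R_k$ of \cite{KV16}. As in that
paper, we apply the arithmetic--geometric mean inequality to the two terms.
With $z=\sqrt{\Phi_{k+1}/\Phi_k}$, this gives $1-z^2\ge2\sqrt\gamma\,z$, that
is,
$$z\le\sqrt{1+\gamma}-\sqrt\gamma=q.$$
The proof of Theorem~\ref{thm:main} is complete.

The potential also recovers the exact Chebyshev constant without a
comparison polynomial. For $1\le k\le n-1$, define $\omega_k>0$ by
$G_k=(F_0-F_k)/\Phi_k=\sinh^2\omega_k$, so that $\omega_1=\omega$. For
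$k\le n-2$ and $\tau=\delta_k/\Phi_k\in(0,1)$,
\begin{align*}
G_{k+1}
&=\frac{[G_k(1-\tau)+(1+G_k)\tau]\,[(1+\gamma)\tau+\gamma(1-\tau)]}
{\tau(1-\tau)}
&&\mbox{(by \eqref{eq:pot})}\\
&\ge\left(\sqrt{G_k(1+\gamma)}+\sqrt{(1+G_k)\gamma}\right)^2
&&\mbox{(Cauchy--Schwarz)}\\
&=\sinh^2(\omega_k+\omega).
\end{align*}
Thus $F_k\le\Phi_k\le(F_0-F_k)/\sinh^2(k\omega)$, which rearranges to
$F_k\le F_0/\cosh^2(k\omega)$.

\section{Analysis with outlying eigenvalues}
\label{sec:out}

We turn to Theorem~\ref{thm:out}. The first step is a perturbation that
removes zero pivots.

The map $\Phi_k\mapsto\Phi_{k+1}$ is an orientation-preserving homeomorphism
of the circle $\R\cup\{\infty\}$. Indeed, the fraction in \eqref{eq:pot} is a
M\"obius map with determinant $\delta_k^2(1+\gamma)>0$, and both formulas in
\eqref{eq:pot} map $[0,\delta_k]$ increasingly onto $[-\delta_k,0]$. Let
$\tilde\Phi_k$ be the result of running \eqref{eq:pot} from
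$\tilde\Phi_0=1/\eps$. As $\eps\downarrow0$, each $\tilde\Phi_k$ approaches
$\Phi_k$ strictly from below; if $\Phi_k=\infty$, it does so through large
positive values. Hence, for all small $\eps>0$, each $\tilde\Phi_k$ is finite
and different from $0$ and $\delta_k$, and it lies in $(0,\delta_k)$ exactly
when $\Phi_k\in(0,\delta_k]$. Therefore the numbers
$$\tilde t_k=1/\delta_k-1/\tilde\Phi_k\qquad(k=0,\ldots,n-1)$$
are finite and nonzero, and they are negative exactly at the $N$ crossings.

Define $\sigma_0,\ldots,\sigma_{n-1}$ by \eqref{eq:rule}, and choose $J$ to
match $\sigma_0,\ldots,\sigma_{n-2}$. This $J$ does not depend on $\eps$. By
the calculation \eqref{eq:pivstep}, the $\tilde t_k$ are the pivots of
$Q_J-\eps\e_0\e_0^T$. That matrix therefore has $N$ negative eigenvalues.
Letting $\eps\downarrow0$ gives $\iota(Q_J)\ge N$.

The count $\iota$ is the least codimension of a subspace on which a matrix is
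positive definite, so it is subadditive. For every positive diagonal $D$,
\eqref{eq:Q} now gives
$$N\le\iota(Q_J)\le\iota(X)+\iota(JYJ)=\iota(X)+\iota(Y).$$
This is the lower bound in the theorem.

To attain the bound, fix one small $\eps$ and split each pivot into two
parts,
$$\xi_k=\mu\tilde t_k/\sigma_k,\qquad \zeta_k=\nu|\tilde t_k|/\sigma_k>0.$$
Recall that $\sigma_k=\mu+\nu$ if $\tilde t_k>0$ and $\sigma_k=\mu-\nu$ if
$\tilde t_k<0$. In both cases,
\begin{equation}
\xi_k+\zeta_k=\tilde t_k,\qquad
\frac{\mu^2}{\xi_k}+\frac{\nu^2}{\zeta_k}=\frac{\sigma_k^2}{\tilde t_k}.
\label{eq:split}
\end{equation}
Choose the diagonal matrix $D$ so that $Y=\nu(LD-M)$ has diagonal entries
$$Y_{00}=\zeta_0,\qquad
Y_{k+1,k+1}=\zeta_{k+1}+\frac{\nu^2}{\delta_k^2\zeta_k}.$$
Since $Y_{k,k+1}=\nu/\delta_k$, the pivots of $Y$ are the $\zeta_k$, and so
$Y\succ0$. Thus $LD\succ M\succ0$. This shows both that $D$ is positive and
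that all eigenvalues of $T$ are less than $L$.

For $X=M-Y$ we have $X_{00}-\eps=\tilde t_0-\zeta_0=\xi_0$ and
\begin{align*}
X_{k+1,k+1}
&=\tilde t_{k+1}+\frac{\sigma_k^2}{\delta_k^2\tilde t_k}
-\zeta_{k+1}-\frac{\nu^2}{\delta_k^2\zeta_k}
&&\mbox{(by \eqref{eq:pivstep})}\\
&=\xi_{k+1}+\frac{\mu^2}{\delta_k^2\xi_k}
&&\mbox{(by \eqref{eq:split}).}
\end{align*}
Since $X_{k,k+1}=-\mu/\delta_k$, the pivots of $X-\eps\e_0\e_0^T$ are the
$\xi_k$. They are nonzero, and exactly $N$ are negative. Adding
$\eps\e_0\e_0^T$ cannot lower an eigenvalue, so $\iota(X)\le N$. Together
with the lower bound, this proves Theorem~\ref{thm:out}.

We note two consequences. First, any curve that can be produced with $m$
eigenvalues outside $(\ell,L)$ can also be produced with at most $m$ such
eigenvalues, all at the lower end.

Second, suppose that $A$ has at most $m$ eigenvalues outside $(\ell,L)$, at
unknown positions. Suppose also that $m$ crossings have occurred before step
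$k$ and that $0<\Phi_k<\infty$. No further crossing is possible, so the
potential stays positive and satisfies \eqref{eq:diss}. Both bounds
\eqref{eq:bounds} then hold on every remaining step, with the rate $q^2$ of
the interval $(\ell,L)$, however large $\cond(A)$ may be.

\section{Criteria in closed form}
\label{sec:expl}

For a curve $F$, define
$$B(F)=\max_{0\le k<n}\ F_k\sum_{j=0}^k\frac1{F_j-F_{j+1}}.$$

\begin{theorem}
\label{thm:expl}
Every problem that produces $F$ has $\cond(A)\ge B(F)$, and some such problem
has $\cond(A)\le16B(F)$. Moreover, over all problems that produce $F$,
\begin{equation}
\min\ \lambda_{\max}(A)\,\Vert\x_0-\x^*\Vert^2
=\sum_{k=0}^{n-1}\frac{(F_k+F_{k+1})^2}{F_k-F_{k+1}}.
\label{eq:convex}
\end{equation}
\end{theorem}

Formula \eqref{eq:convex} is the counterpart of Theorem~\ref{thm:main} when a
bound on the initial distance replaces the bound $\ell$.

For the proof, observe that $R_k/\delta_k\le T_{kk}$ and use \eqref{eq:E} to
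obtain
\begin{equation}
R_k\le\lambda_{\max}(A)\,\delta_k,\qquad
F_k^2S_k\le E_k\le F_k/\lambda_{\min}(A).
\label{eq:nec}
\end{equation}
Hence $F_k\sum_{j\le k}1/\delta_j\le\lambda_{\max}(A)F_kS_k\le\cond(A)$,
which is the first claim.

For the second claim we establish
\begin{equation}
\cond(T)\le8\,\max_k(R_kM_{kk})\,\max_k(F_kS_k).
\label{eq:suff}
\end{equation}
Since $M\preceq2\diag(M)$, we have $\lambda_{\max}(T)\le2\max_kR_kM_{kk}$.
The bound on $\lambda_{\min}(T)$ is the weighted Hardy inequality of
Muckenhoupt \cite{Mu}, whose short proof we include. Let $Z=\max_kF_kS_k$ and
$h_j=(y_j-y_{j+1})^2/\delta_j$. We have
$\sum_{j\ge k}\delta_j/\sqrt{F_j}\le2\sqrt{F_k}$, so Cauchy--Schwarz gives
$y_k^2\le2\sqrt{F_k}\sum_{j\ge k}h_j\sqrt{F_j}$. Therefore
\begin{align*}
\y^TD\y
&\le2\sum_jh_j\sqrt{F_j}\sum_{k\le j}\frac{\sqrt{F_k}}{R_k}\\
&\le2\sqrt Z\sum_jh_j\sqrt{F_j}\sum_{k\le j}\frac{S_k-S_{k-1}}{\sqrt{S_k}}
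&&\mbox{(since $F_k\le Z/S_k$)}\\
&\le4\sqrt Z\sum_jh_j\sqrt{F_jS_j}\\
&\le4Z\,\y^TM\y&&\mbox{(by \eqref{eq:form}).}
\end{align*}
This proves \eqref{eq:suff}. The choice $R_k=1/M_{kk}$ gives $Z\le2B(F)$, and
the second claim follows.

For \eqref{eq:convex}, let $\u=(F_0,\ldots,F_{n-1})^T$ and $J_k=(-1)^k$. By
\eqref{eq:form}, the right-hand side of \eqref{eq:convex} is $\u^TJMJ\u$. By
\eqref{eq:E}, it is at most
$\lambda_{\max}(T)\,\u^TD\u=\lambda_{\max}(T)E_0$. For equality, note that
$JMJ$ is entrywise nonnegative with positive diagonal. We may therefore
choose a positive diagonal $D$ with $JMJ\u=D\u$. Then $D^{1/2}\u$ is a
positive eigenvector of the nonnegative matrix $JTJ$ with eigenvalue $1$. By
the Perron--Frobenius theorem $\lambda_{\max}(T)=1$, and the proof is
complete.

We can now give the example promised in Section~\ref{sec:intro}. Let $F_0=1$
and $n=\lceil\sqrt\kappa\rceil+1$. For $k\le n-2$, let $F_{k+1}/F_k$ equal
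$1/(1+\gamma)$ if $k$ is even and $q^6$ if $k$ is odd. Each single step
satisfies \eqref{eq:cheb}. Any $m\ge2$ consecutive steps include at least
$m/3$ odd ones, and $q^{2m}\le1/\cosh^2(m\omega)$, so they satisfy
\eqref{eq:cheb} too. However, $F_{n-1}$ stays bounded away from zero as
$\kappa\to\infty$, while $\delta_k\le\gamma$ for every even $k\le n-2$. Hence
every problem that produces this curve has
$$\cond(A)\ge B(F)\ge\frac{(n-1)F_{n-1}}{2\gamma}=\Omega(\kappa^{3/2}).$$

\section{Convergence in the Euclidean norm}
\label{sec:euc}

By \eqref{eq:E}, the squared distances $E_k=\Vert\x_k-\x^*\Vert^2$ also form
a curve $E$. The next theorem compares such curves with those of
Theorem~\ref{thm:expl}.

\begin{theorem}
\label{thm:euc}
If $\cond(A)\le\kappa$, then $B(E)\le\kappa(1+\ln\kappa)$, and the order
$\kappa\ln\kappa$ is attained. Conversely, every curve $E$ is the sequence of
squared distances of a problem with $\cond(A)\le200B(E)$.
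\end{theorem}

Let $\eta_k=E_k-E_{k+1}$. For the upper bound, rescale $f$ so that the
spectrum of $A$ lies in $[\ell,L]$. By \eqref{eq:nec} we have
$F_jS_j\ge\delta_j/R_j\ge1/L$. Hence
\begin{align*}
\sum_{j\le k}\frac1{\eta_j}
&\le\sum_{j\le k}\frac1{\delta_jF_jS_j}
&&\mbox{(by \eqref{eq:E})}\\
&\le\sum_{j\le k}\frac{L(S_j-S_{j-1})}{\max(1/L,\,F_kS_j)}
&&\mbox{(by \eqref{eq:nec})}\\
&\le\int_0^{S_k}\frac{L\,ds}{\max(1/L,\,F_ks)}
=\frac L{F_k}\bigl(1+\ln(LF_kS_k)\bigr).
\end{align*}
The bound follows because $LF_kS_k\le\kappa$ and $E_k\le F_k/\ell$.

For sharpness, take $m\ge1$, $n=m+1$ and $R_k=4^{-k}$, with $\delta_k=4^{-k}$
for $k<m$ and $\delta_m=1$. Then $R_kM_{kk}\le5/4$, $F_k\le7/3$ and
$4^k\le S_k\le4^{k+1}/3$. By \eqref{eq:suff}, $\cond(T)\le32\cdot4^m$. By
\eqref{eq:E}, $E_m\ge4^m$ and $\eta_k<7$ for $k<m$. Thus $B(E)\ge m4^m/7$.

For the converse, write $B=B(E)$ and $1/\eta_{-1}=0$, and define
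$$S_k=B\sum_{j\le k}\left(\frac1{\eta_j}+\frac1{\eta_{j-1}}\right)
+\frac{B^2}{E_k+E_{k+1}},\qquad
F_k=\Bigl(\sum_{j=k}^{n-1}\frac{\eta_j}{S_j}\Bigr)^{1/2}.$$
Set $1/R_k=S_k-S_{k-1}$, which is at least $B(1/\eta_k+1/\eta_{k-1})$. By
\eqref{eq:E}, the problem with these errors and residual norms has squared
distances $E_k$. The definition of $B$ gives
$$B^2\le S_k(E_k+E_{k+1})\le5B^2.$$
The left inequality gives $\eta_j/S_j\le(E_j^2-E_{j+1}^2)/B^2$, so
$F_k\le E_k/B$. The right inequality then gives $(F_k+F_{k+1})S_k\le5B$. It
follows from \eqref{eq:E} that $\delta_k\ge\eta_k/(5B)$, and hence
$R_kM_{kk}\le5$. Now \eqref{eq:suff} yields $\cond(T)\le200B$, which
completes the proof.

\section{Convergence of geometric descent}
\label{sec:gd}

In this section $f$ is any $\ell$-strongly convex function with
$L$-Lipschitz gradient. Geometric descent \cite{BLS} is a monotone relative
of accelerated gradient. We use its equivalent form due to Drusvyatskiy,
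Fazel and Roy \cite{DFR}. Let $\g_k=\nabla f(\x_k)$ and
$$m_k(\x)=f(\x_k)+\g_k^T(\x-\x_k)+\ell\Vert\x-\x_k\Vert^2/2\le f(\x).$$
\begin{align*}
&\mbox{\bf Geometric descent}\\
&\x_0:=\mbox{arbitrary},\quad\phi_0:=m_0\\
&\mbox{for }k:=1,2,\ldots\\
&\qquad\y_k:=\mathop{\rm argmin}\phi_{k-1}\\
&\qquad\x_k:=\mbox{the minimizer of $f$ on }
\mathop{\rm aff}\{\y_k,\ \x_{k-1}-\g_{k-1}/L\}\\
&\qquad\phi_k:=(1-\lambda)\phi_{k-1}+\lambda m_k,
\mbox{ with $\lambda\in[0,1]$ maximizing $\min\phi_k$}\\
&\mbox{end}
\end{align*}

Karimi and Vavasis \cite{KV17} show that this method and CG share a bound.
The next theorem shows that its whole convergence history is that of a CG
run. The statement is in the spirit of Greenbaum's theorem for CG in finite
precision \cite{Gr}.

\begin{theorem}
\label{thm:gd}
Let $\x_0,\ldots,\x_{n-1}$ be nonoptimal iterates of geometric descent. There
is a quadratic problem with spectrum in $[\ell/4,3L]$ on which linear CG has
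the same objective errors and the same gradient norms for $k=0,\ldots,n-1$.
\end{theorem}

Put $F_k=2(f(\x_k)-f(\x^*))$ and $R_k=\Vert\g_k\Vert^2$ for $k<n$, and put
$F_n=R_n=0$. By Section~\ref{sec:cg}, it suffices to show that the decrements
are positive and that the quotient \eqref{eq:rq} always lies in
$[\ell/4,3L]$.

We start with the upper bound. We use the inequality
\cite[Theorem 2.1.5]{Ne}
$$f(\x)\ge f(\y)+\nabla f(\y)^T(\x-\y)
+\Vert\nabla f(\x)-\nabla f(\y)\Vert^2/(2L).$$
Let $k\le n-2$, $\bar\x=\x_k-\g_k/L$ and $\bar\g=\nabla f(\bar\x)$. Apply the
inequality to the pairs $(\x_k,\bar\x)$ and $(\bar\x,\x_{k+1})$. The line
search gives $\g_{k+1}^T(\bar\x-\x_{k+1})=0$, so adding the results yields
$$L\delta_k\ge R_k+\Vert\bar\g\Vert^2+\Vert\bar\g-\g_{k+1}\Vert^2
\ge R_k+R_{k+1}/2.$$
The bound $L\delta_k\ge R_k+R_{k+1}/2$ also holds for $k=n-1$, by the same
inequality for the pair $(\x_{n-1},\x^*)$. In particular all $\delta_k$ are
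positive. Since $(c_k-c_{k-1})^2\le3c_k^2+3c_{k-1}^2/2$,
$$\sum_kR_k(c_k-c_{k-1})^2\le3\sum_k(R_k+R_{k+1}/2)c_k^2
\le3L\sum_k\delta_kc_k^2.$$

For the lower bound, let $v_k=\min\phi_k\le f(\x^*)$. The quadratics
$\phi_{k-1}$ and $m_k$ both have Hessian $\ell I$. Their minimizers are
$\y_k$ and $\x_k-\g_k/\ell$. So for $k\ge1$ and {\em every}
$\lambda\in[0,1]$,
\begin{align*}
v_k&\ge(1-\lambda)v_{k-1}+\lambda\left(f(\x_k)-\frac{R_k}{2\ell}\right)
+\frac{\ell\lambda(1-\lambda)}2
\left\Vert\y_k-\x_k+\frac{\g_k}\ell\right\Vert^2\\
&\ge(1-\lambda)v_{k-1}+\lambda f(\x_k)-\frac{\lambda^2R_k}{2\ell}
\qquad\mbox{(since $\g_k^T(\y_k-\x_k)=0$).}
\end{align*}
In terms of $U_k=2(f(\x^*)-v_k)\ge0$, this reads
\begin{equation}
\lambda F_k+U_k-(1-\lambda)U_{k-1}\le\lambda^2R_k/\ell.
\label{eq:avg}
\end{equation}
For $k=0$, \eqref{eq:avg} holds with $\lambda=1$ and $U_{-1}=0$.

Replacing $c_k$ by $\sum_{j\le k}|c_j-c_{j-1}|$ does not increase the
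quotient \eqref{eq:rq}. By continuity, we may therefore assume
$0<c_0\le\cdots\le c_{n-1}$. Take $\lambda=1-c_{k-1}^2/c_k^2$ in
\eqref{eq:avg} and multiply by $c_k^2$. Since
$\lambda c_k\le2(c_k-c_{k-1})$, we obtain
$$(c_k^2-c_{k-1}^2)F_k+c_k^2U_k-c_{k-1}^2U_{k-1}
\le\frac4\ell R_k(c_k-c_{k-1})^2.$$
The left-hand sides sum to $\sum_k\delta_kc_k^2+c_{n-1}^2U_{n-1}$. Hence
\eqref{eq:rq} is at least $\ell/4$, and Theorem~\ref{thm:gd} is proved.

\section{Discussion}
\label{sec:disc}

A potential is ordinarily a necessary condition on the behavior of an
algorithm. The potential \eqref{eq:pot} is also sufficient. Every inequality
among the errors $F_k$ that follows from $\cond(A)\le\kappa$ is a consequence
of \eqref{eq:test}. By Theorem~\ref{thm:gd}, the same restrictions apply to
geometric descent with $12\kappa$ in place of $\kappa$. We do not claim that
the constant 12 is optimal.

Karimi and Vavasis \cite{KV16} suggest monitoring a potential in order to
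detect inexactness in an implementation of CG. The test \eqref{eq:test}
costs a few scalar operations per step and does not need $\x^*$. It is the
strongest such test based only on $\kappa$ and the function values, since any
history that passes it comes from an exact run. As an error estimate,
$\Phi_k$ does not replace the Gauss--Radau bound \cite{GM}, which also uses
$\ell$ and the residual norms and can be smaller.

Two questions are left open. For the Euclidean error,
Theorem~\ref{thm:euc} determines the least condition number of a given curve
only to within a logarithmic factor, and we do not have an exact criterion.
For outliers, Theorem~\ref{thm:out} determines the least total number, but
not the least number when all of them are required to lie above $L$.

\end{document}
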